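# The Equilibrium of Long Memory in Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic momentum method with a fixed learning rate does not settle at a point, so its outcome is a probability distribution. We determine this distribution when past gradients are averaged over a long window. For smooth, confining, possibly nonconvex finite sums in any dimension, with bounded and nondegenerate gradient covariance, the iterates converge in law from every starting point. The limit depends on the data only through the loss and the gradient covariance, and on the learning rate and the memory only through one number. It coincides with the limit of the SDE model, although the learning rate is not sent to zero. This fails for bounded memory. The limit is the unique solution of a linear equation posed on the conserved quantities of frictionless motion, and it is a Gibbs law when the noise is constant and isotropic. The proof is an averaging principle that assumes neither ergodicity nor integrability.

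## 1 INTRODUCTION

We consider the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{P}$$

and methods that move along a running average of stochastic gradients:

$$x_{k+1}=x_k+\Big(1-\frac1{\ell_k}\Big)(x_k-x_{k-1})-\frac{\eta}{\ell_k}\nabla f_{i_k}(x_k),\qquad x_{-1}=x_0 .\tag{Mem}$$

The indices $i_k$ are independent and uniform, $\eta$ is the learning rate, and $\ell_k\ge1$ is the *memory length*. We write $\Sigma(x)$ for the covariance of $\nabla f_{i}(x)$. SGD has $\ell_k=1$, and heavy ball has constant $\ell_k$.

Orvieto, Kohler and Lucchi (2019) introduced MemSGD-$p$, the case $\ell_k=1+k/p$. They derived it from the model

$$dX=V\,dt,\qquad dV=-\frac pt\big[V\,dt+\nabla f(X)\,dt+\sqrt{\eta\Sigma(X)}\,dB\big].\tag{MG-SDE}$$

For convex $f$ and $p\ge2$, they proved that both the algorithm and the model reach a noise floor without iterate averaging. They asked for a better understanding of how memory, noise and nonconvex geometry interact.

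An upper bound on the noise floor leaves three questions open. Where do the iterates end up? Which features of the memory matter? Does the SDE give the right answer at the learning rate actually used? We answer these as follows.

1. **A limit law.** If $\ell_k\to\infty$ and $\ell_{k+1}-\ell_k\to\lambda<2$, the iterates converge in law. Given $f$ and $\Sigma$, the limit depends only on $T=\eta/(2-\lambda)$. The case $\lambda=0$ also describes heavy ball as its momentum tends to one (Thm. 4.1).
2. **Exactness of the model.** MemSGD-$p$ and MG-SDE have the same limit for every $p>1/2$ and every $\eta<(4-2/p)/L$, where $L$ is the smoothness constant.
3. **Structure of the limit.** It carries no probability current. We compute it for isotropic noise, for quadratics and in dimension one (Sec. 4.1). Long memory can select a different minimum from the SGD diffusion (Sec. 4.2).
4. **Sharpness.** The conclusions fail for bounded memory and for $p\le1/2$ (Sec. 4.3).

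Notation and proofs are in the appendix.

## 2 RELATED WORK

| Loss | Memory | Learning rate | Result | Reference |
|---|---|---|---|---|
| Convex | Polynomial | Fixed | Bound on the mean loss | Orvieto et al. (2019) |
| Nonconvex | Exponential, polynomial | Vanishing | Almost sure convergence | Gadat et al. (2018) |
| Strongly convex | None | Fixed | Limit law, expanded in $\eta$ | Dieuleveut et al. (2020) |
| Nonconvex | None, exponential | Tends to 0 | SDE valid on finite horizons | Li et al. (2019) |
| Nonconvex | Unbounded | Fixed | Limit law, equal to that of the SDE | Thm. 4.1 |

**Memory in optimization.** Gradient flows with memory were studied by Cabot et al. (2009). Gadat and Panloup (2014) added noise to the position rather than to the gradient. For small learning rates, momentum behaves like SGD with a rescaled step (Yuan et al., 2016; Wang et al., 2024). We keep the learning rate fixed and let the memory grow.

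**Stationary laws.** Gaussian approximations and exact covariances on quadratics appear in Mandt et al. (2017) and Liu et al. (2021). Chaudhari and Soatto (2018) showed that anisotropic noise creates persistent currents in the SGD diffusion. Yaida (2019) obtained stationary moment identities without an SDE. Stochastic gradient Hamiltonian Monte Carlo (Chen et al., 2014) targets a Gibbs law using friction and injected noise that do not vanish with the step. In (Mem) both friction and noise vanish on that time scale.

**Averaging.** Weakly perturbed Hamiltonian systems are well understood with one degree of freedom (Freidlin and Weber, 1998; Freidlin and Wentzell, 2012; Barret and von Renesse, 2014). Hu et al. (2017) used this viewpoint for a heavy-ball diffusion. The results we know with more degrees of freedom need structural assumptions on the flow or its conserved quantities (e.g. Freidlin and Weber, 2001).

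The idea that a fast incompressible drift restricts a diffusion to its $H^1$ first integrals comes from work on elliptic operators (Berestycki et al., 2005; Constantin et al., 2008). We take it from there. Our noise acts on velocities only, no invariant density is known in advance, and the law of every iterate is a finite sum of atoms. To our knowledge, earlier results cover neither the algorithm nor its SDE in this generality.

## 3 LONG MEMORY AS A PERTURBED HAMILTONIAN FLOW

### 3.1 TWO CLOCKS

Set $h_k=\sqrt{\eta/\ell_k}$ and $v_k=(x_k-x_{k-1})/h_{k-1}$. Then (Mem) reads

$$v_{k+1}=\theta_kv_k-h_k\nabla f_{i_k}(x_k),\qquad x_{k+1}=x_k+h_kv_{k+1},\tag{1}$$

where $\theta_k=(1-1/\ell_k)\sqrt{\ell_k/\ell_{k-1}}$. If $\ell_k\to\infty$ and $\ell_{k+1}-\ell_k\to\lambda$, then

$$h_{k-1}=h_k+O(h_k^3),\qquad \theta_k=1-(\gamma+o(1))h_k^2,\qquad \gamma=\frac{2-\lambda}{2\eta}=\frac1{2T}.\tag{2}$$

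To leading order, (1) follows frictionless motion with energy $H(x,v)=f(x)+|v|^2/2$. Let $\Phi_t$ be the flow of $b(x,v)=(v,-\nabla f(x))$, and put

$$A=b\cdot\nabla,\qquad S=\tfrac12\Sigma(x):\nabla_v^2-\gamma\,v\cdot\nabla_v .$$

The motion runs on the fast clock $\sum h_k$, which is the time warp found by Orvieto et al. Friction and noise act on the slow clock $\tau=\sum h_k^2$. On the slow clock the generator is formally $h^{-1}A+S$.

For MG-SDE this generator is exact, with $\lambda=1/p$ and

$$v=\sqrt{t/p}\,V,\qquad \tau=\eta p\log t,\qquad h=\eta\sqrt{p/t}.\tag{3}$$

One unit of slow time contains $1/h$ units of possibly chaotic motion. A Gronwall comparison between algorithm and SDE therefore loses a factor $e^{C/h}$, which the smallness of $h$ cannot offset.

### 3.2 THE EQUILIBRIUM EQUATION

**Definition.** A *first integral* is a function $\psi\in H^1_{\rm loc}(\mathbb R^{2d})$ with $A\psi=0$. We denote these by $\mathcal V$, and those with compact support by $\mathcal V_c$. An *equilibrium* is a probability density $\pi\in\mathcal V$ such that

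$$\int\big\langle\nabla_v\psi,\;T\,\Sigma(x)\nabla_v\pi+v\,\pi\big\rangle\,dx\,dv=0\qquad\text{for all }\psi\in\mathcal V_c .\tag{EQ}$$

Thus $\pi$ is unchanged by frictionless motion, and noise balances friction for each conserved quantity. Smooth functions of $H$ always belong to $\mathcal V$. We assume nothing about its other elements.

## 4 ANALYSIS

We use two assumptions.

**(H0)** Each $f_i$ is $C^3$. The covariance $\Sigma$ is bounded, and $\Sigma(x)$ is positive definite for each $x$.

**(H1)** $f$ is $L$-smooth, and $\langle\nabla f(x),x\rangle\ge c_0|x|^2-C_0$ for some $c_0,C_0>0$.

For example, take $f_i(x)=\phi(\langle a_i,x\rangle)+\frac\mu2|x|^2$ with $\mu>0$, where $\phi$ is the logistic loss or the nonconvex sigmoid loss. Both assumptions hold if no $w\ne0$ has $\langle a_i,w\rangle\ge0$ for all $i$.

> **Theorem 4.1.** Assume (H0) and (H1). For each $T>0$ there is exactly one equilibrium $\pi_T$. From every starting point, the following limits hold in law.
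>
> **(a) Growing memory.** Let $\ell_k\to\infty$ and $\ell_{k+1}-\ell_k\to\lambda\in[0,2)$. If $T=\eta/(2-\lambda)<2/L$, then $(x_k,v_k)\Rightarrow\pi_T$.
>
> **(b) Large constant momentum.** Let $\ell_k\equiv\ell$ and $T=\eta/2<2/L$. Then $(x_k,v_k)\Rightarrow\pi_T$ whenever $\ell\to\infty$ and $k/\ell\to\infty$.
>
> **(c) The model.** Let $p>1/2$, and start MG-SDE at any time $t_0>0$. Then $(X(t),\sqrt{t/p}\,V(t))\Rightarrow\pi_T$, with $T=\eta p/(2p-1)$.

MemSGD-$p$ is case (a) with $\lambda=1/p$, so its limit is the one in (c).

The proof smooths the law of the iterates with a Gaussian of width $\sqrt h$ whose position and velocity components are negatively correlated. The commutator of this smoothing with the fast flow acts as a diffusion in position. The smoothed law therefore obeys a locally uniformly parabolic equation (App. C). Its limits solve an averaged equation, which has only one tight solution defined for all times (App. D). Running two independent copies then excludes persistent oscillations (App. E).

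### 4.1 THE SHAPE OF THE LIMIT

> **Corollary 4.2.** Assume (H0) and (H1).
>
> **(i) No currents.** We have $\pi_T(x,v)=\pi_T(x,-v)$.
>
> **(ii) Isotropic noise.** If $\Sigma\equiv\sigma^2I$, then $\pi_T\propto e^{-H/(T\sigma^2)}$. The limiting density of MemSGD-$p$ is thus proportional to
> $$\exp\Big(-\frac{2p-1}{p\,\eta\,\sigma^2}\,f(x)\Big).$$
>
> **(iii) Quadratics.** Let $f=\frac12\langle x,Qx\rangle$ and let $\Sigma$ be constant. Put $\bar\Sigma=\sum_rP_r\Sigma P_r$, where the $P_r$ project onto the eigenspaces of $Q$. Then $\pi_T=\mathcal N(0,T\bar\Sigma Q^{-1})\otimes\mathcal N(0,T\bar\Sigma)$.
>
> **(iv) Dimension one.** Suppose $d=1$ and $f$ has finitely many critical points, all with values below $E_0$. Let $s_z(E)$ be the Lebesgue average of $\Sigma$ over the component of $\{H<E\}$ containing $z$, or over the whole set if $E\ge E_0$. Then
> $$\pi_T(z)\propto\exp\Big(-\frac1T\int_{E_0}^{H(z)}\frac{dE}{s_z(E)}\Big).$$
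>
> **(v) Chaotic motion.** At almost every point whose $\Phi$-orbit has exactly two zero Lyapunov exponents, $\nabla\pi_T$ and $\nabla H$ are linearly dependent.

By (v), wherever frictionless motion is fully chaotic, the density has zero gradient along energy levels, however anisotropic the noise is.

By (iii), the limit can jump when two eigenvalues of $Q$ meet. The law at a fixed iteration is continuous in $Q$. Hence no rate in Theorem 4.1 can be uniform near such a quadratic.

### 4.2 MEMORY CAN CHANGE THE SELECTED MINIMUM

Let $f$ be an even double well with minima at $\pm1$ and a maximum at $0$. Any smooth $\Sigma$ bounded between positive constants is realized by $f'_{1,2}=f'\pm\sqrt\Sigma$.

The SGD diffusion $dX=-f'\,dt+\sqrt{\eta\Sigma}\,dB$ has stationary density proportional to $\Sigma^{-1}\exp(-\frac2\eta\int_0^x f'/\Sigma)$. As $\eta\to0$, it concentrates in the well with the larger value of the first integral below. By (iv), $\pi_T$ concentrates in the well with the larger value of the second:

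$$\int_{\pm1}^0\frac{f'(x)}{\Sigma(x)}\,dx,\qquad\qquad\int_{f(\pm1)}^{f(0)}\frac{dE}{s_{(\pm1,0)}(E)} .$$

Choose $\Sigma$ so that the first favors $-1$. Now add a large multiple of a smooth bounded function that is positive on $(-\infty,-1)$ and zero elsewhere. The first integrals do not change. The second is unchanged at $+1$ and becomes arbitrarily small at $-1$. The two laws then select opposite minima.

### 4.3 BOTH RESTRICTIONS ON THE MEMORY ARE NEEDED

> **Proposition 4.3.** Let $f_{1,2}(x)=x^2/2\pm x$ and $\eta\le1$.
>
> **(i)** For every fixed memory length, the limit law of $x_k$ is not Gaussian. It therefore differs from that of the corresponding linear SDE.
>
> **(ii)** For MemSGD-$p$ with $0<p\le1/2$, we have $\mathbb E[x_k^2+v_k^2]\to\infty$.

## 5 CONCLUSION

Long memory removes all dependence of the limit law on gradient moments beyond the second. The memory schedule survives only through the factor $1/(2-\lambda)$, and the geometry of the loss enters through the conserved quantities of frictionless motion.

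The theorem is asymptotic, and the equilibrium need not have a closed form. Assumption (H0) requires $n>d$ and so excludes overparametrized models. Degenerate noise, rates in the isotropic case and memory of second moments remain open.

# Appendix

## A Notation and Conventions

We write $z=(x,v)$ and $D(z)=\mathrm{diag}(0,\Sigma(x))$. The norm of $L^2(\mathbb R^{2d})$ is $\|\cdot\|$, and $b'$ is the Jacobian of $b$. We normalize $\min f=0$.

By (H1), $1+H$ is comparable to $1+|z|^2$, so sublevel sets of $H$ are compact. The field $b$ is $C^2$, globally Lipschitz and divergence free. Hence $\Phi_t$ preserves volume and $H$. For $w\in H^1_{\rm loc}$, the condition $Aw=0$ is equivalent to $w\circ\Phi_t=w$ a.e. for every $t$.

An *energy cutoff* is a smooth, compactly supported function of $H$ with values in $[0,1]$.

We treat the three cases of Theorem 4.1 together. Take a sequence of runs and terminal times, indexed by $j$, along which convergence is claimed. Shift each slow clock so that the terminal time is $\tau=0$, and discard the first half of the elapsed slow time. That elapsed time tends to infinity; in case (a) this follows from $\ell_k=O(k)$. So run $j$ lives on $[-M_j,\infty)$, where $M_j\to\infty$ and $\sup h\to0$.

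We usually omit $j$ and assume it is large. Constants $c,C>0$ do not depend on $j$ or $\tau$.

## B Moments and Interpolation

**Lemma B.1.** The second moments of $(x_k,v_k)$, and of $(X,v)$ in case (c), are bounded uniformly.

*Proof.* Write $g_k=\nabla f(x_k)$ and $h=h_k$. The condition $T<2/L$ means $\gamma>L/4$. Fix $0<\alpha<\gamma-L/4$ and set

$$W_k=H(x_k,v_k)-\tfrac12h_{k-1}\langle g_k,v_k\rangle+\alpha h_{k-1}\langle x_k,v_k\rangle .$$

The trapezoid rule gives

$$f(x_{k+1})-f(x_k)\le\tfrac h2\langle g_k+g_{k+1},v_{k+1}\rangle+\tfrac L4h^2|v_{k+1}|^2 .$$

Taking conditional expectations in (1),

$$\mathbb E_k\big[\tfrac12|v_{k+1}|^2+\tfrac h2\langle g_k,v_{k+1}\rangle\big]=\tfrac{\theta_k^2}2|v_k|^2-\tfrac{\theta_kh}2\langle g_k,v_k\rangle+\tfrac{h^2}2\operatorname{tr}\Sigma(x_k),$$

$$\mathbb E_k\langle x_{k+1},v_{k+1}\rangle=\theta_k\langle x_k,v_k\rangle-h\langle x_k,g_k\rangle+h\,\mathbb E_k|v_{k+1}|^2 .$$

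Combining these with (2) yields

$$\frac{\mathbb E_kW_{k+1}-W_k}{h^2}\le-\big(\gamma-\tfrac L4-\alpha\big)|v_k|^2-\alpha\langle x_k,g_k\rangle+\tfrac12\operatorname{tr}\Sigma(x_k)+o(1)\,(1+|x_k|^2+|v_k|^2).\tag{4}$$

For small $h$, $1+W_k$ is comparable to $1+|x_k|^2+|v_k|^2$. By (H0) and (H1), $\mathbb EW_{k+1}\le(1-ch^2)\mathbb EW_k+Ch^2$. This holds from a fixed iteration onward in case (a), and from the start in case (b). The claim follows.

In case (c), apply Itô's formula to $H+\alpha h\langle x,v\rangle$ with $0<\alpha<\gamma$. Its drift is bounded by the right side of (4) without $L/4$. ∎

We next interpolate the algorithm in slow time. Put $Z_k=((x_k+x_{k-1})/2,\,v_k)$ and $\xi=\nabla f_{i_k}(x_k)-g_k$. The flow satisfies

$$\Phi_h(x,v)=\big(x+hv-\tfrac{h^2}2\nabla f(x),\;v-h\nabla f(x)-\tfrac{h^2}2\nabla^2f(x)v\big)+O(h^3).$$

Comparing with (1) and (2) gives, uniformly for $Z_k$ in a compact set,

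$$Z_{k+1}-\Phi_h(Z_k)=-\big(\tfrac{h^2}2\xi,\;h\xi+\gamma h^2v_k\big)+o(h^2).$$

Let $\tau_k$ be the slow time of step $k$. For $\tau=\tau_k+sh_k^2$ with $s\in[0,1)$, set $h(\tau)=h_k$ and

$$Y=\Phi_{sh}(Z_k),\qquad Y'=\Phi_{(s-1)h}(Z_{k+1}),\qquad \zeta=Y'-Y,$$

$$\mu_\tau=(1-s)\,\mathrm{Law}(Y)+s\,\mathrm{Law}(Y').$$

This curve is continuous, passes through the laws of the $Z_k$, and has bounded second moments. Differentiating gives

$$\frac d{d\tau}\mu_\tau(\varphi)=\frac1h\mu_\tau(A\varphi)+\frac1{h^2}\mathbb E\big[\varphi(Y+\zeta)-\varphi(Y)\big].\tag{5}$$

Locally, $\Phi_{(s-1)h}$ has derivative $I+O(h)$ and second derivative $O(h)$. Therefore, uniformly for $Y=(Y_x,Y_v)$ in a compact set,

$$|\zeta|\le Ch,\qquad \mathbb E[\zeta\mid Y]=-h^2(0,\gamma Y_v)+o(h^2),\qquad \mathbb E[\zeta\zeta^{\top}\mid Y]=h^2D(Y)+O(h^3).\tag{6}$$

Globally $|\zeta|\le Ch(1+|Y|)$, since $b$ is Lipschitz and $\xi$ is bounded.

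Let $\hat h(\tau)$ be the piecewise linear interpolation of the $h_k$. By (2), $\hat h/h=1+O(h^2)$ and $\hat h'=O(h)$.

In case (c), $\mu_\tau$ is the law of $(X,v)$ and $\hat h=h$. The last term of (5) is then replaced by $\mu_\tau(S\varphi)$.

## C Regularity of the Smoothed Law

The estimates here use a commutator in the style of DiPerna and Lions (1989), a position–velocity cross term as in hypocoercivity (Villani, 2009), and the argument of Nash (1958).

Let $G$ be the density of $\mathcal N(0,\hat hK)$, where

$$K=\epsilon\begin{pmatrix}2I&-I\\-I&2I\end{pmatrix}.$$

Put $q=G*\mu_\tau$, $\bar G=G*G$ and $\bar q=\bar G*\mu_\tau=G*q$. Constants may depend on $\epsilon$. We use the identity $wG(w)=-\hat hK\nabla G(w)$ and the bounds

$$|w|^r|\nabla^mG(w)|\le Ch^{(r-m)/2}\,\bar G(w')\qquad(0\le r,m\le2,\ |w-w'|=O(h)).\tag{7}$$

Taking $\varphi=G(z-\cdot)$ in (5), and differentiating $G$ in $\tau$, gives

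$$\partial_\tau q+h^{-1}Aq=\nabla\cdot J,\qquad J=J_1+J_2+\tfrac12\hat h'K\nabla q,\tag{8}$$

where

$$J_1(z)=-\frac1{h^2}\,\mathbb E\int_0^1\zeta\,G(z-Y-r\zeta)\,dr,\qquad J_2(z)=\frac1h\int\big(b(z)-b(y)\big)G(z-y)\,\mu_\tau(dy).$$

In case (c), $J_1(z)=\int\big[(0,\gamma y_v)G(z-y)+\frac12D(y)\nabla G(z-y)\big]\mu_\tau(dy)$.

**Lemma C.1.** Fix a compact set. For every sufficiently small $\epsilon$, on that set,

$$J=a(z)\nabla q+O(\bar q+1),$$

where $a$ is bounded and $\langle w,a(z)w\rangle\ge c|w|^2$ for all $w\in\mathbb R^{2d}$.

*Proof.* If $|Y|$ exceeds a large constant, then $|z-Y-r\zeta|\ge(1+|Y|)/4$. Such points contribute $O(e^{-c/h})$ to every term. So we may assume that (6) applies.

Since $|Y-Y'|=O(h)$, each bound obtained from (7) holds with both $\bar G(z-Y)$ and $\bar G(z-Y')$. After taking expectations, it holds with $\bar q(z)$.

Taylor's formula gives

$$J_1=-h^{-2}\,\mathbb E[\zeta\,G(z-Y)]+\tfrac12h^{-2}\,\mathbb E[\zeta\zeta^\top\nabla G(z-Y)]+O(\bar q).$$

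Indeed, the remainder has size $h^{-2}|\zeta|^3|\nabla^2G|\le C\bar G$. The first term is $O(\bar q)$ by (6).

In the second term, replace $h^{-2}\mathbb E[\zeta\zeta^\top\mid Y]$ by $D(z)$. This costs $C(h+|z-Y|)|\nabla G|\le C\bar G$. Then replace the law of $Y$ by $\mu_\tau$. This costs $Ch|\nabla^2G|\le C\bar G$. Hence

$$J_1=\tfrac12D\nabla q+O(\bar q).$$

In case (c), only the first replacement is needed.

Next, $b(z)-b(y)=b'(z)(z-y)+O(|z-y|^2)$. The Gaussian identity and (7) give

$$J_2=-b'K\nabla q+O(\bar q).$$

The last term of $J$ is $O(\sqrt h\,\bar q)$. Thus we may take

$$a=\tfrac12D-b'K=\begin{pmatrix}0&0\\0&\Sigma/2\end{pmatrix}+\epsilon\begin{pmatrix}I&-2I\\2\nabla^2f&-\nabla^2f\end{pmatrix}.$$

If $\Sigma\succeq\sigma_0^2I$ on the compact set, then

$$\langle w,aw\rangle\ge\tfrac\epsilon2|w_x|^2+\Big(\tfrac12\sigma_0^2-\epsilon\big(2(L+1)^2+L\big)\Big)|w_v|^2 .$$

This is positive definite for small $\epsilon$. ∎

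**Lemma C.2.** Fix $U=\{H<E\}$. For every sufficiently small $\epsilon$ and all $\tau\ge-M_j+1$,

$$\|q_\tau\|^2_{L^2(U)}+\int_\tau^{\tau+1}\Big(\|\nabla q\|^2_{L^2(U)}+\|J\|^2_{L^2(U)}\Big)\le C.$$

Moreover, $\frac d{d\tau}\|\chi q\|^2\le C_\chi$ for every energy cutoff $\chi$ supported in $U$.

*Proof.* Choose an energy cutoff $\chi_0$ equal to one on $U$, and apply Lemma C.1 on its support. Let $\chi$ be any energy cutoff supported there. Multiply (8) by $\chi^2q$ and integrate. The transport term vanishes because $A\chi=0$. Young's inequality and $q\le C\bar q$ give

$$\frac d{d\tau}\|\chi q\|^2\le-c\|\nabla(\chi q)\|^2+C\int(\chi^2+|\nabla\chi|^2)\,\bar q^{\,2}+C.\tag{9}$$

For an integer $m\ge d$, we have $\chi_0(z)^m\le C\chi_0(y)^m+C|z-y|^m$. Since $\bar q=G*q$ and $\int q=1$, Young's convolution inequality gives

$$\|\chi_0^m\bar q\|\le C\|\chi_0^mq\|+C\big\||\cdot|^mG\big\|\le C\|\chi_0^mq\|+Ch^{(m-d)/2}.\tag{10}$$

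Now take $\chi=\chi_0^{d+2}$, so that $\chi+|\nabla\chi|\le C\chi_0^{d+1}$. Put $\vartheta=(d+1)/(d+2)$. Then $\chi_0^{d+1}q=(\chi q)^\vartheta q^{1-\vartheta}$. The inequalities of Hölder and Sobolev give

$$\|\chi q\|\le\|\chi_0^{d+1}q\|\le\|\chi q\|_{L^{2+2/d}}^{\vartheta}\le C\|\nabla(\chi q)\|^{\vartheta}.\tag{11}$$

Here the support is bounded and the exponent $2+2/d$ is subcritical in $\mathbb R^{2d}$.

Since $\vartheta<1$, (9)–(11) imply that $y=\|\chi q\|^2$ satisfies

$$y'\le-c\|\nabla(\chi q)\|^2+C\le-c\,y^{1/\vartheta}+C.$$

The decay is superlinear, so $y\le C$ after one unit of time, whatever its initial value. Integrating the first inequality bounds the gradient term.

By (10) with $m=d+2$, $\|\bar q\|_{L^2(U)}\le C$. Lemma C.1 then bounds $J$, and (9) gives the last assertion. ∎

## D Uniqueness for the Averaged Equation

Call $(u_\tau)_{\tau\in\mathbb R}$ an *eternal solution* if the following hold. Statements about individual times are meant almost everywhere.

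- **(E1)** $u_\tau\in\mathcal V$, the integrals $\int|u_\tau|$ are bounded, and $\sup_\tau\int_{|z|>R}|u_\tau|\to0$ as $R\to\infty$.
- **(E2)** $u\in L^\infty(\mathbb R;L^2(B))\cap L^2_{\rm loc}(\mathbb R;H^1(B))$ for every ball $B$.
- **(E3)** For every $\psi\in\mathcal V_c$, in the sense of distributions in $\tau$,
$$\frac d{d\tau}\int u\psi=-\int\big\langle\nabla_v\psi,\;\tfrac12\Sigma\nabla_vu+\gamma vu\big\rangle .$$

Equilibria are exactly the time-independent eternal solutions that are probability densities.

**Lemma D.1.** If $w\in\mathcal V$ and $\chi$ is an energy cutoff, then $\int\chi|\nabla_xw|^2\le L\int\chi|\nabla_vw|^2$.

*Proof.* Since $w\circ\Phi_t=w$, the covector $\omega(t)=(\nabla w)\circ\Phi_t$ equals $(\Phi_t')^{-\top}\nabla w$. It therefore solves

$$\dot\omega_x=\nabla^2f\,\omega_v,\qquad\dot\omega_v=-\omega_x\tag{12}$$

along the orbit. By invariance of volume and of $\chi$, the integral $\int\chi\langle\omega_x(t),\omega_v(t)\rangle$ is constant. Differentiating at $t=0$ gives $\int\chi|\nabla_xw|^2=\int\chi\langle\nabla_vw,\nabla^2f\,\nabla_vw\rangle$. ∎

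**Lemma D.2.** An eternal solution with $\int u_\tau=0$ vanishes identically.

*Proof.* We use a logarithmic test function, following Nash (1958) and Moser (1964). Put $\Gamma(u)=\frac12\langle\nabla_vu,\Sigma\nabla_vu\rangle$.

*Step 1: a chain rule.* Let $F$ be smooth with $F'$ and $F''$ bounded, and let $\chi$ be an energy cutoff. Then

$$\frac d{d\tau}\int\chi F(u)+\int\chi F''(u)\Gamma(u)=\int F(u)\,S\chi+\gamma d\int\chi\,\big(uF'(u)-F(u)\big).\tag{13}$$

To prove this, mollify (E3) in time. The mollified function $\tilde u$ still takes values in $\mathcal V$, so $\chi F'(\tilde u)\in\mathcal V_c$ is an admissible test function. Condition (E2) allows us to remove the mollification. Integrating by parts in $v$, with $uF''(u)\nabla_vu=\nabla_v(uF'(u)-F(u))$, gives (13).

*Step 2: the positive mass is monotone.* Let $F_\kappa$ be smooth and convex, zero on $(-\infty,0]$, with slope one on $[\kappa,\infty)$. Then

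$$u^+-\kappa\le F_\kappa(u)\le u^+,\qquad0\le uF_\kappa'(u)-F_\kappa(u)\le\min(u^+,\kappa).$$

Use (13) with $F_\kappa$ and cutoffs $\chi_R=\chi_1(H/R)$, where $\chi_1$ is nonincreasing, equals one on $[0,1]$ and vanishes on $[2,\infty)$. Since $\Sigma$ is bounded and $|v|^2\le2H$, we have $|S\chi_R|\le C\mathbf 1_{H\ge R}$.

Let $R\to\infty$ and then $\kappa\to0$. With $m(\tau)=\int u_\tau^+$, we obtain

$$\lim_{\kappa\to0}\int_{\tau_1}^{\tau_2}\!\!\int F_\kappa''(u)\Gamma(u)=m(\tau_1)-m(\tau_2).\tag{14}$$

So $m$ is nonincreasing and has a finite limit $m_*$ at $-\infty$. It suffices to prove $m_*=0$.

*Step 3: the two signs cannot coexist.* Suppose $m_*>0$. By (E1) and $\int u_\tau=0$, there is a ball $B$ such that $\int_Bu_\tau^\pm\ge m_*/4$ for all sufficiently negative $\tau$. By (E2) and Cauchy–Schwarz, there are $c_1,c_2>0$ such that both $B\cap\{u_\tau\ge c_1\}$ and $B\cap\{u_\tau\le0\}$ have volume at least $c_2$.

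Fix $\chi$ equal to one on $B$. For $0<\kappa\le\delta<\min(c_1,1/2)$, put

$$F=\log(\delta+F_\kappa),\qquad w=F(u).$$

Then $w\in\mathcal V$. It is at least $\log c_1$ on the first set and equals $\log\delta$ on the second. Lemma D.1, (H0) and the Poincaré inequality on $B$ give

$$\int\chi\,\Gamma(w)\ge c\int_B|\nabla w|^2\ge c\log^2(c_1/\delta).\tag{15}$$

On the other hand,

$$F''(u)\Gamma(u)\le\delta^{-1}F_\kappa''(u)\Gamma(u)-\Gamma(w),\qquad|uF'(u)|\le1,\qquad|w|\le\log(1/\delta)+|u|.$$

Integrate (13) over $[\tau,\tau+1]$, apply (15), and let $\kappa\to0$ using (14). This gives

$$c\log^2(c_1/\delta)\le C\log(1/\delta)+\delta^{-1}\big(m(\tau)-m(\tau+1)\big),$$

with constants independent of $\delta$ and $\tau$. The last term vanishes as $\tau\to-\infty$. The remaining inequality is false for small $\delta$. Hence $m_*=0$. ∎

## E Proof of Theorem 4.1

**Step 1: limit points are eternal solutions.** By Lemma B.1, along a subsequence the measures $\mu_\tau\,d\tau$ converge weakly on bounded time intervals. The limit is $\rho_\tau\,d\tau$, where the $\rho_\tau$ are probability measures with bounded second moments.

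Fix $U=\{H<E\}$ and a small $\epsilon$. The smoothed laws $q$ have the same limit. By Lemma C.2, and since $E$ is arbitrary, $\rho$ has a density satisfying (E2).

Multiplying (8) by $\hat h$ gives

$$(\hat h/h)\,Aq=\hat h\,\nabla\cdot J-\partial_\tau(\hat hq)+\hat h'q .$$

The right side tends to zero in distributions on $\mathbb R\times U$. Thus $A\rho=0$, and (E1) holds.

Let $\psi\in\mathcal V_c$ be supported in $U$. Then $\int\psi\,Aq=0$, so

$$\frac d{d\tau}\int q\psi=-\int\langle J,\nabla\psi\rangle.\tag{16}$$

By Lemma C.2, $J$ is bounded in $L^2$ on bounded subsets of $\mathbb R\times U$. Its weak limit can therefore be identified using smooth, compactly supported vector fields $W(\tau,z)$. By (6) and Taylor's formula,

$$\iint\langle J_1,W\rangle=-\int\frac1{h^2}\,\mathbb E\int_0^1\big\langle\zeta,(G*W)(Y+r\zeta)\big\rangle\,dr\,d\tau\;\longrightarrow\;\iint\rho\,\big(\gamma\langle v,W_v\rangle-\tfrac12\Sigma:\nabla_vW_v\big).$$

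Case (c) gives the same limit directly. So $J_1$ converges in distributions to

$$J_0=\big(0,\ \tfrac12\Sigma\nabla_v\rho+\gamma v\rho\big).$$

Expanding $b$ and $W$ under the Gaussian gives

$$\iint\langle J_2,W\rangle\;\longrightarrow\;\iint\rho\,\Big(\operatorname{tr}\big(b'K\,W'^{\top}\big)+\tfrac12\big\langle K:\nabla^2b,\,W\big\rangle\Big),$$

where $W'$ is the Jacobian in $z$. This limit is proportional to $\epsilon$. The last term of $J$ tends to zero.

Lemma C.2 holds for both $\epsilon$ and $\epsilon/2$. Hence $2J^{\epsilon/2}-J^{\epsilon}\rightharpoonup J_0$ and $2q^{\epsilon/2}-q^\epsilon\rightharpoonup\rho$ weakly in $L^2$. Passing to the limit in the same combination of (16) proves (E3).

**Step 2: the limit is the equilibrium.** Apply Lemma D.2 to $\rho_{\tau+s}-\rho_\tau$, for each $s$. It shows that $\rho$ does not depend on $\tau$, so $\rho$ is an equilibrium. The same lemma shows that any two equilibria coincide. Case (c) supplies one for every $T>0$. Writing $\pi=\pi_T$, we have along the whole sequence

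$$\int_{-1}^0\mu_\tau(\varphi)\,d\tau\to\pi(\varphi)\qquad\text{for all }\varphi\in C_c.\tag{17}$$

**Step 3: there are no fast oscillations.** Two independent runs form one run for the finite sum with components $f_i(x)+f_{i'}(x')$. This problem satisfies (H0) and (H1) with the same $L$.

Its equilibrium is $\pi\otimes\pi$. Indeed, this product is a first integral of the doubled flow. If $\Psi$ is a compactly supported first integral of that flow, then $\psi(z)=\int\Psi(z,z')\pi(z')\,dz'$ belongs to $\mathcal V_c$, because $\pi$ is invariant. The $v$-part of the doubled equation is (EQ) for $\psi$, and the $v'$-part is symmetric.

Apply (17) to the doubled problem and $\varphi\otimes\varphi$. Since $Y'-Y\to0$ in probability, this gives $\int_{-1}^0\mu_\tau(\varphi)^2\,d\tau\to\pi(\varphi)^2$. Together with (17),

$$\int_{-1}^0\big(\mu_\tau(\varphi)-\pi(\varphi)\big)^2\,d\tau\to0.\tag{18}$$

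**Step 4: convergence at the terminal time.** Let $\chi$ be an energy cutoff supported in $U$, and put $e(\tau)=\|\chi(q_\tau-\pi)\|^2$. Expand $\chi(q_\tau-\pi)$ in the Dirichlet eigenfunctions of a ball containing $U$.

By (18), each coefficient tends to zero in $L^2(-1,0)$. By the gradient bound in Lemma C.2, the eigenvalues above $\Lambda$ contribute at most $C/\Lambda$ to $\int_{-1}^0e$. Hence $\int_{-1}^0e\to0$.

Now $\chi^2\pi\in\mathcal V_c$. Equation (16) and Lemma C.2 give $e'\le C+C\|J\|_{L^2(U)}$. For $0<\delta<1$ it follows that

$$e(0)\le\frac1\delta\int_{-\delta}^0e(\tau)\,d\tau+C\sqrt\delta .$$

Letting $j\to\infty$ and then $\delta\to0$ shows that $e(0)\to0$. Since $U$ and $\chi$ are arbitrary, $\mu_0\Rightarrow\pi$.

This proves (c). In cases (a) and (b), $\mu_0$ is the law of $Z_k$, and $(x_k,v_k)-Z_k=(h_{k-1}v_k/2,0)\to0$ in probability by Lemma B.1. ∎

## F Proofs of the Consequences

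**Proof of Corollary 4.2.** By uniqueness, any probability density in $\mathcal V$ that satisfies (EQ) equals $\pi_T$.

(i) The map $v\mapsto-v$ preserves both $\mathcal V$ and (EQ).

(ii) The stated density is a function of $H$ and satisfies $T\sigma^2\nabla_v\pi+v\pi=0$.

(iii) The matrix $\bar\Sigma$ commutes with $Q$. So the stated Gaussian is a first integral, and $T\bar\Sigma\nabla_v\pi+v\pi=0$. It remains to show that

$$\int\langle P_r\nabla_v\psi,\,\Sigma P_{r'}\nabla_v\pi\rangle=0\qquad(r\ne r').$$

Composing the integrand with $\Phi_t$ does not change the integral. By (12), its two factors then oscillate harmonically at distinct positive frequencies. Averaging over $t$ gives zero.

(iv) The stated function is invariant under the flow. It is integrable because $\Sigma$ is bounded.

It is also locally Lipschitz. Indeed, $s_z(E)$ is locally bounded below, and $s_z(E)=s_{z'}(E)$ once $E$ exceeds the maximum of $H$ on the segment $[z,z']$.

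Off the critical energy levels, which have measure zero, the plane is a finite union of annuli of periodic orbits. On each annulus, $\pi=P(H)$, and every $\psi\in\mathcal V_c$ is a function of $H$. By the coarea formula, the annulus contributes to (EQ) the amount

$$\int\psi'(E)\Big(T\,P'(E)\oint\Sigma\,v^2\,dt+P(E)\oint v^2\,dt\Big)dE .$$

If the orbit encloses $\Omega$, Green's formula gives $\oint\Sigma v^2dt=\int_\Omega\Sigma$ and $\oint v^2dt=|\Omega|$. The bracket vanishes because $P'=-P/(Ts_z)$.

(v) Apply Oseledets' theorem to the time-one map on each sublevel set of $H$. The covector $\nabla\pi$ is transported by (12). By Poincaré recurrence, at almost every point its norm stays bounded along a sequence of times in each direction. So it lies in the subspace of covectors with exponent zero, and the same holds for $\nabla H$.

By hypothesis this subspace has dimension two. It is dual to the zero-exponent tangent space, which contains $b$. If $b\ne0$, its elements that annihilate $b$ form a line, and this line contains both $\nabla\pi$ and $\nabla H$. If $b=0$, then $\nabla H=0$. ∎

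**Proof of Proposition 4.3.**

(i) The recursion is linear and stable. So $x_k$ converges in law to $\sum_rc_r\xi_r$, where the $\xi_r$ are independent signs and the $c_r$ are summable and not all zero. The fourth cumulant of this sum is $-2\sum_rc_r^4\ne0$.

(ii) Here $\gamma=(2-1/p)/(2\eta)\le0$ and $\theta_k=1-\gamma h_k^2+O(h_k^4)$. The trapezoid rule is exact for a quadratic. Repeating the computation of (4) with $\alpha=\gamma/2$ gives

$$\mathbb EW_{k+1}-\mathbb EW_k=h_k^2\Big(\tfrac12-\tfrac\gamma2\,\mathbb E[x_k^2+v_k^2]\Big)+O(h_k^3)\big(1+\mathbb E[x_k^2+v_k^2]\big).$$

For large $k$, $W_k$ is comparable to $x_k^2+v_k^2$. Hence $\mathbb EW_{k+1}\ge(1-Ch_k^3)\,\mathbb EW_k+h_k^2/4$. Since $\sum h_k^3<\infty$ and $\sum h_k^2=\infty$, we conclude that $\mathbb EW_k\to\infty$. ∎
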